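# Fairness in the Decision Space Needs Exponential Time on OneMinMax

Claude

*Autonomous unpublished manuscript*

## Abstract

Fair multi-objective evolutionary algorithms always mutate an individual that has produced the fewest offspring. Friedrich, Horoba, and Neumann introduced two such algorithms, which count offspring per objective vector and per decision vector, and separated them on specially constructed functions. We ask how they behave on the standard benchmark OneMinMax. The first needs $O(n^2)$ expected steps. The second needs $2^{\Theta(n)}$ steps and misses a constant fraction of the Pareto front for an exponential time. The cause is a self-sustaining avalanche of counter resets. The lower bound extends to any function whose middle Hamming levels are Pareto optimal plateaus as in OneMinMax: with overwhelming probability, any prescribed search point is avoided for an exponential time. For the variant with one-bit mutation we prove a sharp threshold on OneMinMax. There is a constant between $0.5$ and $0.558$ such that every smaller fraction of the front is covered in $O(n^3)$ expected steps, while every larger fraction requires exponential expected time.

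## 1 Introduction

A multi-objective evolutionary algorithm has to divide its mutation steps among many incomparable individuals. The algorithm Global SEMO does so uniformly at random. Laumanns, Thiele, and Zitzler [10] proposed to count the offspring of each individual and to select a parent with the smallest count. Their algorithm FEMO reduces the expected optimization time on the function LOTZ from $\Theta(n^3)$ to $\Theta(n^2\log n)$.

FEMO flips one bit per step and rejects offspring whose objective vector is already present. Friedrich, Horoba, and Neumann [7] (see also [8]) allowed global mutations and accepted such offspring. A counter can then belong to a decision vector, which gives Global FEMO$_{ds}$, or to an objective vector, which gives Global FEMO$_{os}$. They showed that each variant can be superpolynomially slower than the other, and that both can be superpolynomially slower than Global SEMO. Their lower bounds for Global FEMO$_{ds}$ are $2^{\Omega(\sqrt n)}$. They hold for functions with gaps, designed so that necessary improvements are a factor of order $n$ less likely than a counter reset.

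We ask whether fairness is safe when the function has no such obstacle. The natural test case is OneMinMax [9], where every search point is Pareto optimal and single bit flips suffice. Global SEMO needs $\Theta(n^2\log n)$ expected steps on it [2, 5, 9]. Diversity-based parent selection can reduce this to $O(n\log n)$, although some greedy schemes can stagnate [3]. To our knowledge, the two fair algorithms have not been analyzed on this function.

We show that Global FEMO$_{os}$ needs $O(n^2)$ expected steps, whereas Global FEMO$_{ds}$ needs $2^{\Theta(n)}$. The lower bound uses only a narrow band of Hamming levels around $n/2$. If these levels are distinct Pareto optimal plateaus, then with overwhelming probability Global FEMO$_{ds}$ stays at linear distance from any given search point for $2^{\Omega(n)}$ steps, whatever guidance the function offers elsewhere. For one-bit mutations on OneMinMax, we show that the transition from polynomial to exponential time is sharp and occurs when between $50\%$ and $55.8\%$ of the front is covered.

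Known exponential lower bounds for functions of this type have other causes. With many objectives, NSGA-II loses Pareto optimal objective vectors [15]. PAES-25 always mutates the most recently accepted point and therefore performs a single random walk on OneMinMax [13]. Global FEMO$_{ds}$ never loses a Pareto optimal objective vector, and it does return to older individuals. The closest observation is due to Zheng and Doerr [14], who remark, in the context of stagnation detection, that resets caused by indifferent solutions keep counters small. For a tight bound we need the smallest counter to stay below a *constant* for an exponential time. This is a collective effect of individuals resetting each other.

Updating a minimal element and disturbing its neighbors is also the rule of the Bak–Sneppen model [1, 12], from which we borrow the notion of an avalanche. We analyze avalanches with a block construction and the contour argument for oriented percolation [6]. To turn bounded counters into a lower bound, we adapt the negative drift arguments for non-elitist populations of Lehre [11] and Doerr [4].

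Section 2 defines the algorithms and functions, and Section 3 treats fairness in the objective space. Section 4 shows when avalanches sustain themselves. Section 5 derives the exponential bounds and Section 6 the threshold. We close with some open questions.

## 2 Algorithms

We maximize functions $f\colon\mathbb B^n\to\mathbb R^m$, where $\mathbb B=\{0,1\}$. We write $y\succeq y'$ if $y_i\ge y_i'$ for all $i$, and $y\succ y'$ if also $y\ne y'$. A point $x$ is *Pareto optimal* if no $x'$ satisfies $f(x')\succ f(x)$. The objective vectors of these points form the *Pareto front*. The *optimization time* is the number of steps until the population covers the front. We denote the number of 1-bits by $|x|_1$ and the Hamming distance by $H$. Throughout, $n$ is sufficiently large.

**Algorithm 1** Global FEMO$_{ds}$ [7]

> Start with $P=\{x\}$ and $c(x)=0$ for a uniformly random $x\in\mathbb B^n$. In each step:
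> 1. Select $x$ uniformly among the members of $P$ with the smallest counter, and increase $c(x)$ by 1.
> 2. Obtain $x'$ from $x$ by flipping the bits independently with probability $1/n$.
> 3. If some $y\in P$ has $f(y)\succ f(x')$, end the step.
> 4. If $x'\notin P$, set $c(x')=0$.
> 5. Remove all $y$ with $f(x')\succeq f(y)$ from $P$, and insert $x'$.

Global FEMO$_{os}$ attaches the counters to objective vectors and initializes a counter only if $f(x')\notin f(P)$. *Local FEMO$_{ds}$* is Algorithm 1 with a mutation that flips exactly one uniformly chosen bit. In all three algorithms at most one individual has counter 0 at any time, since such an individual is selected immediately.

Our main example is
$$\mathit{OneMinMax}(x):=(|x|_1,\;n-|x|_1).$$
We call $|x|_1$ the *site* of $x$. Intervals of sites are understood as sets of integers.

**Definition 1.** *Let $0<\alpha\le1/4$ be a constant and $I:=[n/2-\alpha n,\,n/2+\alpha n]$. A function $f$ has an* $\alpha$-corridor *if every $x$ with site in $I$ is Pareto optimal and satisfies*
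$$f(x')=f(x)\iff |x'|_1=|x|_1\qquad\text{for all }x'\in\mathbb B^n.$$
*The sites $i$ with $|i-n/2|\le\alpha n/2$ form the* core.

OneMinMax has an $\alpha$-corridor for every such $\alpha$. So does OneJumpZeroJump [14] with gap size at most $n/4$.

A step *resets* site $i$ if its offspring has site $i$ and is not in $P$. Each site in $I$ holds at most one individual. A reset of such a site installs a new individual with counter 0, and nothing else removes its individual.

## 3 Efficiency of Fairness in the Objective Space

We begin with the efficient variant, which beats Global SEMO by a logarithmic factor. The proof uses the fair sampling idea of [10].

**Theorem 1.** *The expected optimization time of Global FEMO$_{os}$ on OneMinMax is $O(n^2)$.*

*Proof.* The distribution of the site of an offspring depends only on the site $k$ of its parent. We can therefore generate in advance, for each $k$, the sites produced by successive selections of $k$. For $k\ge1$ let $G_k^-$ be the index of the first entry $k-1$, and for $k<n$ let $G_k^+$ be the index of the first entry $k+1$. These variables are geometric with success probabilities at least $k/(en)$ and $(n-k)/(en)$. For integers $s\ge en$, their maximum $G$ satisfies
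$$\Pr(G>s)\le2\sum_{k\ge1}e^{-ks/(en)}\le4e^{-s/(en)}.$$
Hence $E(G)=O(n)$.

While the front is incomplete, some occupied site has an unoccupied neighbor. Its counter is less than $G$, and so is the counter of the selected parent. Counters never decrease, so there are at most $(n+1)G$ steps. $\square$

The same proof applies to the original FEMO, which never replaces an individual on OneMinMax.

## 4 Avalanches of Counter Resets

We now turn to fairness in the decision space. A new individual has to catch up with the others before they are selected again. In doing so it creates further new individuals.

**Definition 2.** *Let $\ell\ge1$. A state is* $\ell$-stable *if all counters are at least $\ell$. In such a state, an individual with counter exactly $\ell$ is* active*, and so is its site. An* $\ell$-avalanche *is the non-empty sequence of steps from one $\ell$-stable state to the next. It* starts *at the site of its first parent.*

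With global mutations, avalanches end almost surely, since a long enough sequence of steps without bit flips ends them. With local mutations we only use $\ell=1$ on OneMinMax, where Section 6 bounds their expected length.

After its first step, an avalanche selects only parents with counter less than $\ell$. This gives the following property.

> $(*)$ At the end of an $\ell$-avalanche, every site in $I$ that it has reset is active. Every previously active site in $I$, except possibly the starting site, is still active.

The next theorem shows that active sites survive for an exponential time if avalanches have a sufficiently large constant range. It is essential that this range does not depend on $\ell$ or $\alpha$.

**Theorem 2.** *For all $q\in(0,1]$ and $\eta\in(0,1/4]$ there is an integer $K=K(q,\eta)\ge2$ with the following property. Consider Global FEMO$_{ds}$ on a function with an $\alpha$-corridor and any $\ell\ge1$, or Local FEMO$_{ds}$ on OneMinMax and $\ell=1$. Assume that, from every $\ell$-stable state, an $\ell$-avalanche starting at a site $i$ with $[i-K,i+K]\subseteq I$ resets all of $[i-K,i+K]$ with probability at least $q$.*

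*If all of $[i_0-K,i_0+K]$ is active in an $\ell$-stable state, for some core site $i_0$, then with probability at least $1-2\eta$ each of the next $2^{\alpha n/(2K)}$ parents has counter at most $\ell$.*

*Proof.* Choose an integer $b$ with
$$\bigl(1-qe^{-1}(1-e^{-1})\bigr)^b\le(\eta/3)^4.$$
Set $K:=2b$, $M:=\lfloor\alpha n/K\rfloor-3$, and $T:=2^{M-1}\ge2^{\alpha n/(2K)}$. Define blocks $\Lambda_j:=[i_0+jb,\,i_0+(j+1)b-1]$. For $|j|\le M$ and $i\in\Lambda_j$, the interval $[i-K,i+K]$ lies in $I$ and contains $\Lambda_{j-1}$ and $\Lambda_{j+1}$.

We embed the process in continuous time, starting at time 0. Each site in $I$, and each decision vector with site outside $I$, gets an independent Poisson clock of rate 1 on the whole real line. When the clock of an active individual rings, we select that individual and execute the entire avalanche instantly. Other rings are ignored. As long as an active individual exists, this reproduces the algorithm, and all parents have counter at most $\ell$.

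Mark each ring independently with probability $q$. By assumption, we can couple avalanches and marks so that a marked ring at an active site $i\in\Lambda_j$, $|j|\le M$, always resets all of $[i-K,i+K]$.

Consider the directed graph with vertices $(j,t)$, where $j+t$ is even, $0\le t\le T$, and $|j|\le\min\{t,M\}$. Its edges lead from $(j,t)$ to $(j\pm1,t+1)$. Call $(j,t)$ *open* if some site of $\Lambda_j$ has no ring in $(t-1,t]$ and has a marked first ring in $(t,t+1]$. Otherwise call it *closed*. Different vertices depend on different clocks or on disjoint time intervals. They are therefore closed independently, each with probability at most $(\eta/3)^4$.

**Claim 2.1** *With probability at least $1-2\eta$, there is a directed path from $(0,0)$ to row $T$ whose vertices before row $T$ are all open.*

*Proof of Claim 2.1.* Let $W$ be the set of vertices reachable from $(0,0)$ along edges with open tails, and suppose that $W$ misses row $T$. Merge row $T$ into one vertex. Let $U$ be its component in the undirected graph with $W$ deleted. Both $U$ and its complement are connected. By planar duality, the edges between them are exactly those crossed by a self-avoiding dual path that enters through the left boundary, leaves through the right boundary, and has $U$ on its left.

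Each dual step moves one column to the left or right. A step to the right crosses an edge with head in $U$ and tail in $W$, so this tail is closed. If the path enters through the $a$-th edge of the left boundary, it starts in column $-\min\{a,M\}$ and ends in a positive column. Its length $k$ thus exceeds $\min\{a,M\}$, and more than half of its steps go to the right. A vertex is the tail of at most two edges, so the path determines at least $k/4$ closed vertices.

There are at most $3^{k-1}$ paths for given $a$ and $k$. The failure probability is therefore at most
$$\sum_{a=1}^T\ \sum_{k>\min\{a,M\}}3^{k-1}(\eta/3)^k\le\frac13\sum_{k\ge1}k\eta^k+T\eta^M\le2\eta.\qquad\square$$

Call $(j,t)$ *full* if all of $\Lambda_j$ is active at some moment in $(t-1,t]$. The vertex $(0,0)$ is full. If $(j,t)$ is full and open, then by $(*)$ the site witnessing openness stays active until its marked ring in $(t,t+1]$. This ring makes the successors of $(j,t)$ full. Along the path of Claim 2.1 we obtain $T$ distinct rings of active sites, and an active site exists at all times before the last of them. Each of these rings causes at least one step. $\square$

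## 5 Drawbacks of Fairness in the Decision Space

We can now prove the main result. Avalanches in the corridor limit every new individual to a constant number of offspring. This is too few to overcome the tendency of mutation to move away from any given point.

**Theorem 3.** *For every $\alpha\in(0,1/4]$ there are $\varepsilon,\gamma>0$ such that the following holds for every function with an $\alpha$-corridor and every $z\in\mathbb B^n$. With probability $1-2^{-\Omega(n)}$, the population of Global FEMO$_{ds}$ contains no $x$ with $H(x,z)\le\varepsilon n$ during the first $2^{\gamma n}$ steps. The implicit constant depends only on $\alpha$.*

*Proof.* Let $K:=K(1/24,1/4)$ and $T_0:=2^{\alpha n/(2K)}$. Choose a constant $\ell$ with $2K(11/12)^\ell\le1/2$. Call a step *critical* if it selects an individual in the core with counter $\ell+1$.

**Claim 3.1** *Given any history up to the selection in a critical step, with probability at least $1/48$ none of the following $T_0$ steps is critical.*

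*Proof of Claim 3.1.* Let $j,j'\in I$ be adjacent. A parent at site $j$ has at least $n/4$ Hamming neighbors at site $j'$, of which at most one is in $P$. It therefore resets $j'$ with probability at least $(n/4-1)/(en)\ge1/12$.

Consider an $\ell$-avalanche starting at $i$, where $[i-K,i+K]\subseteq I$. Its first step resets $i+1$ with probability at least $1/12$. Condition on this. There are $2K$ pairs $(j,j')$ of adjacent sites in $[i-K,i+K]$ in which $j$ is closer to $i+1$ than $j'$ is. If $j$ is reset, it must be selected at least $\ell$ more times before the avalanche ends. Say that the pair *fails* if $j$ is reset and the first $\ell$ subsequent selections of $j$ do not reset $j'$. This has probability at most $(11/12)^\ell$. With probability at least $1/2$ no pair fails, and then the whole interval is reset.

The assumption of Theorem 2 thus holds with $q=1/24$. A critical step is made in an $\ell$-stable state, so it starts an $\ell$-avalanche at a core site $i_0$. With probability at least $1/24$, this avalanche leaves all of $[i_0-K,i_0+K]$ active. Theorem 2 then excludes critical steps for another $T_0$ steps with probability at least $1/2$. $\square$

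Let $N:=\lfloor\alpha n/16\rfloor$ and $L:=\ell+2$. Let $\sigma$ be the first time at which $N$ core sites are occupied.

**Claim 3.2** *With probability $1-2^{-\Omega(n)}$, the parent in every step $t$ with $\sigma<t\le T_0$ has counter less than $L$.*

*Proof of Claim 3.2.* If such a parent has counter at least $L$, then so do all individuals in the core. Each of them has been the parent in a critical step, so at least $N$ of the first $T_0$ steps are critical. By Claim 3.1, applied at the successive critical steps, this has probability at most $(47/48)^{N-1}$. $\square$

Counters may be large before time $\sigma$. We show that the algorithm cannot profit from this.

**Claim 3.3** *With probability $1-2^{-\Omega(n)}$, all individuals created up to time $\min\{\sigma,2^{n/10}\}$ lie in the core and have distance more than $n/16$ from $z$.*

*Proof of Claim 3.3.* Until an individual with site outside $I$ is created, the run coincides with a run on OneMinMax. It suffices to consider that function. By Chernoff bounds, the initial site is within $\alpha n/4$ of $n/2$ with probability $1-2^{-\Omega(n)}$.

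For $k\ge1$, a parent at site $i$ produces site $i-k$ with probability
$$p_k=\sum_{j\ge0}\binom{i}{k+j}\binom{n-i}{j}n^{-k-2j}(1-1/n)^{n-k-2j}.$$
Passing from $k$ to $k+1$ multiplies a non-zero term by $\frac{i-k-j}{(k+j+1)(n-1)}\le\frac12$. Hence $p_{k+1}\le p_k/2$.

Call a step a *record* if it decreases the smallest occupied site. Given the past and given that a step is a record, the decrease is stochastically dominated by a geometric variable with mean 2. The first $N$ records therefore decrease this site by at most $4N\le\alpha n/4$ in total, except with probability at most $\Pr(\mathrm{Bin}(4N,1/2)<N)=2^{-\Omega(n)}$. The same holds for increases of the largest occupied site. Every record occupies a new site, so with probability $1-2^{-\Omega(n)}$ no individual leaves the core up to time $\sigma$.

The distribution of the run on OneMinMax is invariant under permutations of the bit positions. Conditioned on its site $k$, the $t$-th individual is thus uniform among $\binom nk$ points. For $k$ in the core, $\binom nk\ge2^{n/2}$. At most $(16e)^{n/16}\le2^{0.35n}$ points lie within distance $n/16$ of $z$. A union bound over $t\le2^{n/10}$ completes the proof. $\square$

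Set $\theta:=4L$ and $\beta:=\theta^{-2}\le1/16$.

**Claim 3.4** *Start with at most $n$ individuals, all at distance more than $\beta n$ from $z$, and stop before a parent with counter at least $L$ is selected. The probability that an individual within distance $\beta n/2$ of $z$ enters the population within $T$ steps is at most $L(n+Te^\theta)\theta^{-\beta n/2}$.*

*Proof of Claim 3.4.* Let $w(x):=\theta^{-H(x,z)}$ and
$$\Phi:=\sum_{x\in P}\max\{L-c(x),0\}\,w(x).$$
Selecting $x$ lowers $\Phi$ by $w(x)$. The offspring $x'$ adds at most $Lw(x')$, and it adds nothing if $x'=x$. Removals cannot increase $\Phi$.

Let $h:=H(x,z)$. If $h\le\beta n$, then
$$
\begin{aligned}
E\bigl(w(x')\mathbf 1_{x'\ne x}\bigr)
&=w(x)\Bigl(1-\frac1n\Bigr)^n\left[\Bigl(1+\frac\theta{n-1}\Bigr)^h\Bigl(1+\frac1{\theta(n-1)}\Bigr)^{n-h}-1\right]\\
&\le w(x)\,e^{-1}\bigl(e^{4/\theta}-1\bigr)\le\frac{w(x)}L .
\end{aligned}
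$$
If $h>\beta n$, then $E(w(x'))\le w(x)(1+\theta/n)^h\le e^\theta\theta^{-\beta n}$.

In both cases $\Phi$ increases by at most $Le^\theta\theta^{-\beta n}$ in expectation. Initially $\Phi\le Ln\theta^{-\beta n}$. When an individual within distance $\beta n/2$ first enters, $\Phi\ge\theta^{-\beta n/2}$. We stop at that time as well and apply Markov's inequality. $\square$

Let $\varepsilon:=\beta/2$ and $\gamma:=\min\{\alpha/(2K),1/10,\beta/4\}$. Claim 3.3 covers the steps up to $\sigma$ and provides the starting state for Claim 3.4. By Claim 3.2, the stopping condition of Claim 3.4 does not occur up to step $2^{\gamma n}$. All three failure probabilities are $2^{-\Omega(n)}$. $\square$

By a union bound, the optimization time is $2^{\Omega(n)}$ with overwhelming probability whenever a function with a corridor has a Pareto optimal objective vector with $2^{o(n)}$ preimages. This includes OneJumpZeroJump with gap size at most $n/4$. For OneMinMax the order of the exponent is tight.

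**Theorem 4.** *The optimization time of Global FEMO$_{ds}$ on OneMinMax is $2^{\Theta(n)}$, both in expectation and with probability $1-2^{-\Omega(n)}$. With probability $1-2^{-\Omega(n)}$, a constant fraction of the Pareto front is still missing after $2^{\Omega(n)}$ steps.*

*Proof.* Theorem 3 with $z=0^n$ gives the lower bounds and the second statement.

For the upper bounds, let $v$ be an unoccupied site. Suppose that the next parent has site $k>v$; the other case is symmetric. This parent resets $k-1$ with probability at least $\max\{k-1,1\}/(en)$, where for $k=1$ we use that $v=0$ is unoccupied. The offspring is then the only individual with counter 0, so it is the next parent. From any state, $v$ is therefore reached within $n$ steps with probability at least
$$\frac{(n-1)!}{(en)^n}\ge\frac{e^{-2n}}n.$$
Summing over $v$ gives expected time $O(n^3e^{2n})$. Markov's inequality gives the bound in probability. $\square$

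## 6 A Threshold for Local Mutations

The constant $\varepsilon$ obtained above is very small. For Local FEMO$_{ds}$ on OneMinMax we can locate the barrier and show that almost half of the front lies beyond it.

We call the 1-avalanches of this algorithm *walks*. The steps before the first 1-stable state also count as a walk. A walk keeps mutating its latest offspring until it creates a member of $P$, which we call a *collision*. From site $i$ it moves left, to $i-1$, with probability $i/n$, and otherwise right.

Each step is a collision with probability at most $2/n$. Each step after the first is a collision with probability at least $1/n$, since it may undo the preceding flip. The expected remaining length of a walk is thus always at most $n+1$.

Between walks, let $A$ be the set of sites with counter 1. If $A\ne\emptyset$, the next walk starts at a uniformly chosen $s\in A$. It removes $s$ from $A$ and then adds all sites that it has reset. The following game models the left end of $A$ near site $\rho n$.

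**Definition 3.** *Let $0<\rho<1/2$ and $r:=\rho/(1-\rho)$. Let $(S_t)$ be the random walk on $\mathbb Z$ that starts at 0 and moves left with probability $\rho$ and right otherwise. Let $D:=\min_{t\ge1}S_t$, so that*
$$\Pr(D=1)=1-2\rho,\qquad\Pr(D\le-k)=r^k\quad(k\ge1).$$
*The* game of width $d$ *starts with $B=[0,d]$. Each element of $B$ has a Poisson clock of rate 1. A ring at $s$ replaces $B$ by $(B\setminus\{s\})\cup[s+D,d]$, with a fresh copy of $D$. The game is* won*, with result $Y:=\min B$, when $B$ contains a negative number. It is* lost*, with result $Y:=1$, when 0 leaves $B$.*

Let $\pi_d(\rho)$ be the winning probability. Given a win, $-Y$ is geometric with mean $1/(1-r)$. Hence
$$\mu_d(\rho):=E(Y)=1-\pi_d(\rho)\Bigl(1+\frac1{1-r}\Bigr).$$

The probability $\pi_d(\rho)$ is non-decreasing in $d$ and $\rho$. To see this, run two games with common clocks, and let the one with larger parameters use smaller copies of $D$. Its set then contains that of the other game until one of them ends, so it is won whenever the other is. It follows that $\mu(\rho):=\inf_d\mu_d(\rho)$ is strictly decreasing. We define
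$$\rho^*:=\inf\{\rho\mid\mu(\rho)<0\}.$$
Then $\mu$ is positive below $\rho^*$ and negative above it.

A loss occurs at rate $1-2\rho$. A win occurs at rate $\sum_{s\in B}r^{s+1}$, which lies between $r$ and $r/(1-r)$. Thus $\mu(\rho)<0$ if $r/(1-r)>1-2\rho$, which holds for $\rho>1/4$. Also $\mu(\rho)>0$ if $r/(1-r)^2<1-2\rho$, which holds for $\rho=0.221$. Therefore
$$0.221\le\rho^*\le0.25.$$

We first show that everything inside the threshold is found efficiently.

**Theorem 5.** *For every constant $\delta>0$, Local FEMO$_{ds}$ on OneMinMax occupies all sites in $[(\rho^*+\delta)n,\,(1-\rho^*-\delta)n]$ within an expected number of $O(n^3)$ steps.*

*Proof.* We may assume $\delta\le0.01$. The occupied sites form an interval, so by symmetry it suffices to reach a site at most $(\rho^*+\delta)n$. We describe an attempt that starts from any state with $A\neq\emptyset$, takes $O(n^3)$ expected steps, and succeeds with probability $\Omega(1)$. This suffices, since every walk leaves $A$ non-empty with probability at least $1-2/n$.

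For $\rho=0.28$ we have $E(D)=1-2\rho-r/(1-r)<0$. For $\rho=\rho^*+\delta/2$ we fix $d$ with $\mu_d(\rho)<0$. Now replace $D$ by $D_N:=\min_{1\le t\le N}S_t$. As $N\to\infty$, both $D_N$ and the result of the modified game converge almost surely to their original versions, and both are at most 1. By Fatou's lemma we can fix a constant $N$ for which both expectations remain negative. While a walk of the algorithm is at sites at least $\rho n$, we can couple it with $(S_t)$ so that it moves left whenever $S_t$ does.

In the first stage we use $\rho=0.28$ and tag a site of $A$. While the tag exceeds $0.3n$, we wait for a walk to start from it. The attempt fails if that walk has a collision in its first $N$ steps. Otherwise we move the tag to the lowest site reset in those steps, which displaces it by at most $D_N$.

For a large constant $C$, the sum of $Cn$ independent copies of $D_N$ is less than $-n$ with probability $1-o(1)$. No failure occurs in the first $Cn$ moves with probability at least $(1-2N/n)^{Cn}=\Omega(1)$. So with probability $\Omega(1)$ the tag reaches a site at most $0.3n$ within $Cn$ moves. With probability $\Omega(1)$, the next walk from the tag begins with $d+1$ steps to the right without a collision. We then have $[F,F+d]\subseteq A$ for some $F\le0.3n+1$.

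In the second stage we use $\rho=\rho^*+\delta/2$. While $(\rho^*+\delta)n<F\le0.4n$, we play the modified game and maintain $F+B\subseteq A$. Walks starting outside $F+B$ preserve this inclusion. The next walk starting inside it starts at $F+s$ for a uniform $s\in B$, and we treat it as a ring at $s$.

We follow this walk until it has made $N$ steps and has visited $F+d+1$. The attempt fails if a collision occurs by then. Otherwise the walk resets all of $[F+s+D_N,\,F+d+1]$, so the inclusion is preserved. When the game ends with result $Y\le1$, we have $[F+Y,F+Y+d]\subseteq A$. We then start a new game at $F+Y$.

Below site $0.41n$ the walk has constant drift to the right, so we follow it for $O(1)$ expected steps. A game has $O(1)$ expected rings and therefore fails with conditional probability $O(1/n)$. The results of the games are independent, identically distributed, and bounded, with negative mean. For large $C$, with probability $1-o(1)$ their partial sums fall below $-n$ within $Cn$ games without first exceeding $0.09n$. As before, the stage succeeds within $Cn$ games with probability $\Omega(1)$.

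We abandon the attempt if a stage exceeds these limits. An attempt then follows $O(n)$ walks in expectation. For each of them we wait for at most $n+1$ walks in expectation, each of expected length at most $n+1$. The expected cost is $O(n^3)$. $\square$

The next theorem shows that going any further takes exponential time.

**Theorem 6.** *For all constants $\delta,\eta>0$ there is $\gamma>0$ such that, with probability at least $1-\eta$, Local FEMO$_{ds}$ on OneMinMax occupies no site outside $[(\rho^*-\delta)n,\,(1-\rho^*+\delta)n]$ during the first $2^{\gamma n}$ steps.*

*Proof.* We may assume $\delta\le0.1$ and $\eta\le1$. We first show that individuals with counter 2 are not selected.

**Claim 6.1** *For some $\gamma_1>0$, with probability at least $1-\eta/2$, all parents in the first $2^{\gamma_1n}$ steps have counter at most 1.*

*Proof of Claim 6.1.* Let $\eta':=\eta/8$ and $K:=K(1/2,\eta')$. Choose $N$ such that the symmetric random walk from 0 visits all of $[-K,K]$ at times $1,\dots,N$ with probability at least $1-\eta'/2$. Let $\alpha:=\eta'/(4N)$.

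A walk starting at $i\in I$ can be coupled with the symmetric walk for $N$ steps without a collision, except with probability at most $N(\alpha+(N+2)/n)\le\eta'/2$. It therefore resets all of $[i-K,i+K]$ with probability at least $1-\eta'\ge1/2$. This also applies to the first walk, which starts in the core with probability $1-o(1)$. Theorem 2 with $\ell=1$ gives total failure probability at most $3\eta'+o(1)$. $\square$

Set $\rho:=\rho^*-\delta/8$ and $v:=\lfloor(\rho^*-\delta/2)n\rfloor$. Then $\mu(\rho)>0$ and $r\le1/3$. Let $d$ be a constant to be chosen below.

**Claim 6.2** *The following statements hold in every state between walks, and for the first walk.*

1. *A walk from a site $s\le v+d$ can be coupled with $D$ so that it resets no site below $s+D$.*
2. *For $i\le v+d+1$ and $k\ge1$, the probabilities that a walk from $s$ visits $i-k$, summed over the occupied sites $s\ge i$, total at most $2r^k$.*

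*Proof of Claim 6.2.* Let $\rho_0:=\rho^*-\delta/4$, $r_0:=\rho_0/(1-\rho_0)<r$, and $u:=\lfloor\rho_0n\rfloor$. For a site $j\le v+d$, consider the function $g(a):=r_0^{\min\{a,u\}-j}$ of the current site $a$. Its expected change is non-positive unless $a=u$, where it is at most $r_0^{u-1-j}$. We stop when the walk ends or reaches $j$. For $s>j$, optional stopping gives
$$\Pr(\text{the walk from }s\text{ visits }j)\le r_0^{s-j}+(n+2)\,r_0^{u-1-j}.$$
Since $u-v=\Omega(n)$, the sum in the second statement is at most $r_0^k(1/(1-r_0)+o(1))\le2r^k$.

For $s\le v+d$ and $k\ge1$, the walk visits $s-k$ with probability at most $(1+o(1))r_0^k\le r^k$. The same estimate applies to the remainder of a walk after a first step to the right. The walk thus resets a site at most $s$ with probability at most $\rho+(1-\rho)r=2\rho=\Pr(D\le0)$. These bounds give the stochastic domination in the first statement. $\square$

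After the first walk, we give every site a Poisson clock of rate 1 and start a walk whenever a site of $A$ rings. This reproduces the algorithm while $A\ne\emptyset$.

We divide time into rounds. At the beginning of a round, let $F:=\min(A\cup\{v\})$, and start a game of width $d$ on the clocks of $F,\dots,F+d$. Walks from further right may disturb the comparison with the game. We track their influence by a marker $h$, initially $d+1$, and maintain
$$\{s<h\mid F+s\in A\}\subseteq B.$$
If a walk starts at $F+s$ with $s<h$, we couple it with the game's copy of $D$ by the first part of Claim 6.2. If it starts at $F+s$ with $s\ge h$, we run it independently of the game. Should it reset a site below $F+h$, we lower $h$ so that $F+h$ is the lowest site reset. Both cases preserve the inclusion, as do rings at sites outside $A$.

The round ends when the game ends or $h\le0$. In the latter case we finish the game, if necessary, with independent randomness to define $Y$. Let $Y':=\min\{Y,h\}$. At the end of the round, $A$ contains no site below $F+Y'$.

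A round has expected duration at most $1/(1-2\rho)\le2$. By the second part of Claim 6.2, the marker drops by at least $k$ at rate at most $2r^k$. Its expected total drop is thus at most $4r/(1-r)\le2$. Its final value therefore satisfies
$$\Pr(h\le-k)\le\min\{2/d,\;4r^k\}\qquad(k\ge0).$$
Since $Y\le1$, we obtain
$$E(Y')\ge\mu_d(\rho)-\sum_{k\ge0}\min\{2/d,\;4r^k\}.$$
We choose $d$ so large that the right-hand side is at least $\mu(\rho)/2$. The variable $Y'$ is at most 1 and has a geometric lower tail, uniformly over all states and all large $n$. Hence there is a constant $\lambda>1$ with $E(\lambda^{-Y'})\le1$ in every round.

The next round starts at a value at least $\min\{F+Y',v\}$. The expectation of $\lambda^{-F}$ therefore grows by at most $\lambda^{-v}$ per round. The first walk stays at sites at least $v$ with probability $1-o(1)$, by the hitting estimate in the proof of Claim 6.2. In that case the first round has $F=v$. A walk that resets a site below $F$ ends the round and puts that site into $A$. By Markov's inequality for the stopped process, a site below $(\rho^*-\delta)n$ is occupied within $R:=\lfloor\lambda^{\delta n/4}\rfloor$ rounds with probability at most
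$$o(1)+(R+1)\,\lambda^{(\rho^*-\delta)n-v}=o(1).$$

While $A\ne\emptyset$, each round contains a walk with probability at least $1/(d+2)$. With probability $1-o(1)$, these $R$ rounds thus contain at least $R/(2d+4)$ steps, unless $A$ becomes empty first. The same argument applies to the right end of $A$. Together with Claim 6.1, this proves the theorem. $\square$

## 7 Conclusions

On OneMinMax, the treatment of offspring with a known objective vector decides whether fairness helps. If they are rejected or inherit the old counter, the expected optimization time is $O(n^2)$. If they receive a fresh counter, it is exponential. Fresh counters are also what lets Global FEMO$_{ds}$ cross the plateau in [7], so that benefit has a cost on a function without traps or gaps.

Several questions remain open. For global mutations, we have not shown that a positive fraction of the front is covered in polynomial time, nor that there is a sharp threshold. For local mutations, we do not know the exact value of $\rho^*$. Finally, our proofs use that the central plateaus are Pareto optimal. They do not cover functions such as COCZ [10], where the population first has to reach the front.
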